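\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\proj}{proj}

\title{A Short Proof of the Complexity Bounds for Alternating Stochastic Variance-Reduced Algorithms in Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns ALS-SPIDER and ALS-STORM, two algorithms of Huo and Su for nonconvex-strongly-convex bilevel optimization. Huo and Su showed that both reach an $\epsilon$-stationary point with $O(\epsilon^{-1.5})$ samples, for any fixed numbers $T$ and $J$ of lower-level and auxiliary steps per iteration. We give one short proof for both algorithms. It numbers the inner steps consecutively and measures each error by the $\ell^2$ norm of its whole trajectory. One tracking lemma, used twice, then bounds every error in terms of the movement of the upper-level variable, and no Lyapunov function has to be constructed. The proof covers the original parameter settings. It also allows ALS-SPIDER an upper-level stepsize of order $(TJ)^{-1/2}$, whereas the original one is exponentially small in $T+J$.
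\end{abstract}

\section{Introduction}\label{sec:1}

Hyperparameter tuning, meta-learning \cite{Fr} and actor-critic methods \cite{Ho} all lead to one optimization problem nested inside another. We study the stochastic model
\begin{equation}\label{eq:problem}
\min_{x\in\R^p}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x):=\operatorname*{arg\,min}_{y\in\R^q} g(x,y),
\end{equation}
with upper-level (UL) objective $f=\E_\xi F(\cdot\,;\xi)$ and lower-level (LL) objective $g=\E_\zeta G(\cdot\,;\zeta)$.

\begin{assumption}\label{as:1}
The functions $f$ and $F(\cdot\,;\xi)$ are $C^1$, and $g$ and $G(\cdot\,;\zeta)$ are $C^2$. Each $g(x,\cdot)$ is $\mu$-strongly convex, and $\Phi$ is bounded below.
\end{assumption}

Implicit differentiation of $\nabla_yg(x,y^*(x))=0$ gives the hypergradient \cite[Lemma 2.1]{GW}:
\begin{equation}\label{eq:hyper}
\begin{aligned}
\nabla\Phi(x)&=\nabla_xf(x,y^*(x))-\nabla_x\nabla_yg(x,y^*(x))\,v^*(x),\\
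v^*(x)&:=[\nabla_y^2g(x,y^*(x))]^{-1}\nabla_yf(x,y^*(x)).
\end{aligned}
\end{equation}
Neither $y^*(x)$ nor $v^*(x)$ is available, so many algorithms update approximations $y$ and $v$ along with $x$.

One family of methods takes a single LL step per iteration. It includes SOBA \cite{Da}, as well as BSVRB$^{\mathrm v2}$ \cite{Hu} and SPABA \cite{Ch}, which use variance reduction to reach $O(\epsilon^{-1.5})$ samples. This matches the optimal order for single-level problems under mean-squared smoothness \cite{Ar}.

A second family takes several LL steps. Here the complexity fell from $O(\epsilon^{-3})$ for BSA \cite{GW} to $O(\epsilon^{-2}\log\epsilon^{-1})$ for stocBiO \cite{Ji}, $O(\epsilon^{-2})$ for AmIGO \cite{AM}, and $O(\epsilon^{-1.5}\log\epsilon^{-1})$ for VRBO \cite{Ya}. Huo and Su \cite{HS} obtained $O(\epsilon^{-1.5})$ with ALS-SPIDER and ALS-STORM, and theirs is the only proof of this result that we know. It derives separate double-indexed recursions for $y$, for $v$ and for three estimators. These enter a three-term Lyapunov function for ALS-SPIDER and a six-term one for ALS-STORM. The parameters are then tuned to make five, respectively eight, coupled coefficients nonpositive. This suggests a question:
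\begin{itemize}
\item Can both theorems be derived from one short argument, in which several inner steps are no harder to handle than one?
\end{itemize}

\subsection{Main contributions}

We give such an argument. First, we number the inner steps consecutively across outer iterations. Each inner solver then becomes a single inexact gradient method that follows a moving target. The target stands still within an outer iteration, which adds nothing to the $\ell^2$ norm of its increments. Thus the inner loops never need to be unrolled, and one lemma handles both $y$ and $v$.

Second, we compare norms of whole trajectories. In these norms the errors form a triangular system, which we solve by substitution in the order $y$, $v$, $x$. The choice between SPIDER and STORM affects only two numbers per estimator, so both theorems follow from the same inequality (Lemma \ref{lem:main}).

Third, nothing is lost in the statement. The algorithms are unchanged, no assumption is added, and no lemma of \cite{HS} is invoked. The complexity proofs end in Section \ref{sec:4}. Section \ref{sec:5} only checks that our stepsize conditions admit the particular values prescribed in \cite{HS}.

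The tools have earlier sources. Closing a loop of inequalities between sequence norms is the small-gain method of Zames \cite{Za}. It was used for distributed optimization in \cite{NOS}, and for stability and linear convergence of deterministic bilevel methods in \cite{CK,LP}. Chained tracking estimates for the inner and adjoint variables appear in \cite{DV}, and \cite{ZS} analyzes deterministic single-loop methods through unsquared norms. Zhou and Niu \cite{ZN} bound the hypergradient error over an epoch by the UL movement, for a different, finite-sum algorithm. Lemmas \ref{lem:lip}, \ref{lem:descent} and \ref{lem:est} below are standard; see \cite{GW}, \cite{Li} and \cite{Ng,Fa,CO}, respectively. Our contribution is the reduction of the multi-step theorems to Lemmas \ref{lem:track} and \ref{lem:main}.

\section{Preliminaries}\label{sec:2}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\proj_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$. For a finite sequence $z=(z_n)$ of random vectors, put
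\[
\nm{z}:=\Big(\sum\nolimits_n\E\|z_n\|^2\Big)^{1/2},\qquad (\Delta z)_n:=z_{n+1}-z_n .
\]
This is an $L^2$ norm, so the triangle and Cauchy--Schwarz inequalities apply. The remaining assumptions are those of \cite{HS}.

\begin{assumption}\label{as:2}
As maps of $(x,y)$, the functions $f$, $\nabla f$, $\nabla g$, $\nabla_x\nabla_yg$, $\nabla_y^2g$ are Lipschitz with positive constants $C_f$, $L_f$, $L_g$, $L_{gxy}$, $L_{gyy}$, respectively.
\end{assumption}

\begin{assumption}\label{as:3}
The sampled derivatives $\nabla F$, $\nabla G$, $\nabla_x\nabla_yG$, $\nabla_y^2G$ are unbiased, with mean squared errors at most $\sigma_f^2$, $\sigma_g^2$, $\sigma_{gxy}^2$, $\sigma_{gyy}^2$, respectively.
\end{assumption}

\begin{assumption}\label{as:4}
Assumption \ref{as:2} also holds for every $F(\cdot\,;\xi)$ and $G(\cdot\,;\zeta)$.
\end{assumption}

Assumptions \ref{as:1}--\ref{as:4} are in force throughout. Fix $M\ge C_f/\mu$ and let $\Omega=\{v\in\R^q:\|v\|\le M\}$. At $u=(x,y,v)$, the algorithms use the directions \cite{AM,Da}
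\begin{gather*}
D_y(u)=\nabla_yg(x,y),\qquad D_v(u)=\nabla_y^2g(x,y)v-\nabla_yf(x,y),\\
D_x(u)=\nabla_xf(x,y)-\nabla_x\nabla_yg(x,y)v .
\end{gather*}
We drop the argument $v$ from $D_y$ when convenient. Replacing $(f,g)$ by $(F,G)$ and averaging over a batch $\mathcal S$ of independent samples defines $D_i(u;\mathcal S)$. Set $L_{gg}=\max\{L_{gxy},L_{gyy}\}$ and
\begin{gather*}
L=L_f+ML_{gg},\qquad \kappa=L_g/\mu\ge1,\qquad \kappa_v=(L_f+C_fL_{gg}/\mu)(1+\kappa)/\mu,\\
L_\Phi=L(1+\kappa)+L_g\kappa_v,\qquad \sigma^2=(1+M^2)(\sigma_f^2+\sigma_g^2+\sigma_{gxy}^2+\sigma_{gyy}^2).
\end{gather*}

\begin{lemma}\label{lem:lip}
(a) For $v,v'\in\Omega$, the exact and the sampled directions satisfy
\begin{equation}\label{eq:lip}
\begin{aligned}
\|D_y(u)-D_y(u')\|&\le L_g(\|x-x'\|+\|y-y'\|),\\
\|D_i(u)-D_i(u')\|&\le L(\|x-x'\|+\|y-y'\|)+L_g\|v-v'\|,\qquad i\in\{x,v\}.
\end{aligned}
\end{equation}
Each $D_i(u;\mathcal S)$ is unbiased, with variance at most $\sigma^2/|\mathcal S|$.

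(b) We have $v^*(x)\in\Omega$, and $y^*$, $v^*$, $\nabla\Phi$ are Lipschitz with constants $\kappa$, $\kappa_v$, $L_\Phi$.
\end{lemma}

\begin{proof}
(a) The Hessian blocks $B$ of $g$ and $G$ have norm at most $L_g$, so \eqref{eq:lip} follows from $Bv-B'v'=(B-B')v+B'(v-v')$. One sample has root mean squared error at most $\max\{\sigma_g,\sigma_f+M\sigma_{gxy},\sigma_f+M\sigma_{gyy}\}\le\sigma$.

(b) By \eqref{eq:hyper}, $\|v^*(x)\|\le C_f/\mu$. The maps $D_y(x,\cdot)$ and $D_v(x,y^*(x),\cdot)$ are $\mu$-strongly monotone and vanish at $y^*(x)$ and $v^*(x)$. Hence
\begin{align*}
\mu\|y^*(x')-y^*(x)\|&\le\|D_y(x,y^*(x'))-D_y(x',y^*(x'))\|\le L_g\|x-x'\|,\\
\mu\|v^*(x')-v^*(x)\|&\le\|D_v(x,y^*(x),v^*(x'))-D_v(x',y^*(x'),v^*(x'))\|\le\mu\kappa_v\|x-x'\|.
\end{align*}
Finally, apply \eqref{eq:lip} to $\nabla\Phi(x)=D_x(x,y^*(x),v^*(x))$.
\end{proof}

\begin{definition}
A random point $\bar x$ is $\epsilon$-stationary when $\E\|\nabla\Phi(\bar x)\|^2\le\epsilon$.
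\end{definition}

\section{The SPIDER-based alternating algorithm}\label{sec:3}

We first restate the algorithm with consecutively numbered inner steps, and then analyze it. The lemmas of this section apply to ALS-STORM as well.

\subsection{The algorithm ALS-SPIDER}

Let $Y_0,\dots,Y_{KT}$ and $V_0,\dots,V_{KJ}$ list all the LL and auxiliary iterates of $K$ outer iterations, so that $y_k=Y_{kT}$ and $v_k=V_{kJ}$. Put $T_y=T$ and $T_x=T_v=J$. For $0\le n<KT_i$, the direction $D_i$ is estimated at the point $u_n^i$, where
\[
u_n^y=(x_{\lceil n/T\rceil},Y_n),\qquad u_n^x=u_n^v=(x_{\lceil n/J\rceil},y_{\lceil n/J\rceil},V_n).
\]
Once $u_n^i$ is known, a fresh batch $\mathcal S$ is drawn and the estimate is
\begin{equation}\label{eq:est}
d_n^i=\begin{cases}
D_i(u_n^i;\mathcal S),\quad |\mathcal S|=S_1, & \text{if } q_1T_i\text{ divides }n,\\[2pt]
D_i(u_n^i;\mathcal S)+(1-\tau^i)\big(d_{n-1}^i-D_i(u_{n-1}^i;\mathcal S)\big),\quad |\mathcal S|=S_2, & \text{otherwise.}
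\end{cases}
\end{equation}
We call the first case a restart. ALS-SPIDER is Algorithm \ref{alg} with all $\tau^i=0$. ALS-STORM is Algorithm \ref{alg} with $q_1=K$ and all $\tau^i\in(0,1)$.

\begin{algorithm}[htb]
\caption{The alternating scheme of \cite{HS}, with estimates given by \eqref{eq:est}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $K,T,J,q_1,S_1,S_2,\tau^x,\tau^y,\tau^v$; stepsizes $\alpha,a,b>0$; points $x_0$, $Y_0=y_0$, $V_0=v_0\in\Omega$
\FOR{$k=0,\dots,K-1$}
\STATE $x_{k+1}=x_k-\alpha D_k^x$, where $D_k^x:=d^x_{kJ}$
\STATE $Y_{n+1}=Y_n-a\,d_n^y$ for $kT\le n<(k+1)T$, and $y_{k+1}=Y_{(k+1)T}$
\STATE $V_{n+1}=\proj_\Omega(V_n-b\,d_n^v)$ for $kJ\le n<(k+1)J$, and $v_{k+1}=V_{(k+1)J}$
\ENDFOR
\STATE \textbf{return} $\bar x$ drawn uniformly from $x_0,\dots,x_{K-1}$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Only the notation differs from \cite[Algorithms 1--4]{HS}. There $a=\lambda_1\beta$ and $b=\lambda_2\eta$. For $0\le t<T$ and $0\le j<J$, our $Y_{kT+t}$, $d^y_{kT+t}$, $V_{kJ+j}$, $d^v_{kJ+j}$, $d^x_{kJ+j}$ are their $\bar y_{k,t-1}$, $D^y_{k,t-1}$, $v_{k,j-1}$, $D^v_{k,j-1}$, $D^x_{k,j-1}$.
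\end{remark}

\subsection{Theoretical Analysis}

By Lemma \ref{lem:lip} and induction, all iterates and estimates are square integrable, so every norm below is finite. Write
\[
\delta_\Phi=\Phi(x_0)-\inf\Phi,\qquad \delta_y=\|y_0-y^*(x_0)\|,\qquad \delta_v=\|v_0-v^*(x_0)\|.
\]
The sequences $D^x$, $\nabla\Phi(x)$ and $\Delta x=-\alpha D^x$ are indexed by $0\le k<K$.

\subsubsection{Fundamental Lemmas}

We begin with the usual descent inequality.

\begin{lemma}\label{lem:descent}
If $\alpha L_\Phi\le1/2$, then
$\nm{\nabla\Phi(x)}^2+\frac12\nm{D^x}^2\le 2\delta_\Phi/\alpha+\nm{D^x-\nabla\Phi(x)}^2$.
\end{lemma}

\begin{proof}
Smoothness of $\Phi$ gives
\begin{align*}
\tfrac2\alpha\big(\Phi(x_{k+1})-\Phi(x_k)\big)&\le-2\langle\nabla\Phi(x_k),D_k^x\rangle+\tfrac12\|D_k^x\|^2\\
&=\|D_k^x-\nabla\Phi(x_k)\|^2-\|\nabla\Phi(x_k)\|^2-\tfrac12\|D_k^x\|^2 .
\end{align*}
Sum over $k$ and take expectations.
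\end{proof}

It therefore suffices to bound $\nm{D^x-\nabla\Phi(x)}$ by $\frac12\nm{D^x}$ plus terms due to noise and initialization. The next lemma treats a gradient method that follows a moving target, and whose errors may grow with its own movement.

\begin{lemma}\label{lem:track}
Let $\mathcal C$ be closed and convex, and let $0<h\le1/L_g$. For $0\le n\le N$, let $w_n,w_n^*\in\mathcal C$ be square integrable, with $w_0,w_0^*$ deterministic, and let $H_n$ be random symmetric matrices with $\mu I\preceq H_n\preceq L_gI$. Suppose that
\[
w_{n+1}=\proj_{\mathcal C}\big(w_n-hH_n(w_n-w_n^*)-he_n\big)\quad(0\le n<N),\qquad \nm e\le A+\theta L_g\nm{\Delta w},
\]
where $A,\theta\ge0$ and $8\sqrt\kappa L_g\theta h\le1$. Then
\[
\nm{w-w^*}\le R,\qquad \nm{\Delta w}\le2h\sqrt{\mu L_g}\,R,\qquad
R:=\frac4{\mu h}\Big(\sqrt{\mu h}\,\|w_0-w_0^*\|+hA+\nm{\Delta w^*}\Big).
\]
\end{lemma}

\begin{proof}
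Put $r_n=w_n-w_n^*$ and $z_n=r_n-hH_nr_n$. Define $W\ge0$ by $\mu W^2=\sum_{n=0}^N\E\langle r_n,H_nr_n\rangle$. Since $H_n\succeq\mu I$, $H_n^2\preceq L_gH_n$ and $hL_g\le1$,
\[
\nm r\le W,\qquad \nm{Hr}\le\sqrt{\mu L_g}\,W,\qquad h\langle r_n,H_nr_n\rangle\le\|r_n\|^2-\|z_n\|^2 .
\]
The projection is nonexpansive and fixes $w_n^*$, so $\|r_{n+1}\|-\|z_n\|\le h\|e_n\|+\|(\Delta w^*)_n\|$. Summing, and using $s^2-t^2\le2s(s-t)$ and Cauchy--Schwarz, we get
\[
\mu hW^2\le\|r_0\|^2+\sum_{n<N}\E\big(\|r_{n+1}\|^2-\|z_n\|^2\big)\le\|r_0\|^2+2W\big(h\nm e+\nm{\Delta w^*}\big).
\]
This quadratic inequality implies
\[
W\le U:=\frac{\|r_0\|}{\sqrt{\mu h}}+\frac{2\nm e}{\mu}+\frac{2\nm{\Delta w^*}}{\mu h}.
\]
The projection also fixes $w_n$, so $\nm{\Delta w}\le h(\nm{Hr}+\nm e)\le2h\sqrt{\mu L_g}\,U$. The hypothesis on $e$ now gives $U\le R/2+4\sqrt\kappa L_g\theta hU\le R/2+U/2$. Hence $U\le R$.
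\end{proof}

The estimation errors $e_n^i:=d_n^i-D_i(u_n^i)$ have the form that Lemma \ref{lem:track} requires. Define $\theta_i,\nu_i\ge0$ by
\begin{align}
\theta_i^2&=\frac{2q_1T_i}{S_2}, & \nu_i^2&=\frac{KT_i\sigma^2}{S_1} &&\text{for ALS-SPIDER},\label{eq:spider}\\
\theta_i^2&=\frac{2}{\tau^iS_2}, & \nu_i^2&=\frac{\sigma^2}{\tau^iS_1}+\frac{2KT_i\tau^i\sigma^2}{S_2} &&\text{for ALS-STORM}.\label{eq:storm}
\end{align}

\begin{lemma}\label{lem:est}
For both algorithms,
\begin{align*}
\nm{e^y}&\le\nu_y+\theta_yL_g\big(\nm{\Delta x}+\nm{\Delta Y}\big),\\
\nm{e^i}&\le\nu_i+\theta_i\big(L\nm{\Delta x}+L\sqrt T\,\nm{\Delta Y}+L_g\nm{\Delta V}\big),\qquad i\in\{x,v\}.
\end{align*}
\end{lemma}

\begin{proof}
Fix $i$ and drop it as a superscript. Let $\ell_n$ be the right side of \eqref{eq:lip} for the pair $u_n,u_{n-1}$. At a restart, $\E\|e_n\|^2\le\sigma^2/S_1$. At any other step, with $\rho(u)=D_i(u;\mathcal S)-D_i(u)$,
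\[
e_n=(1-\tau)e_{n-1}+\tau\rho(u_n)+(1-\tau)\big(\rho(u_n)-\rho(u_{n-1})\big).
\]
Condition on everything that precedes the draw of $\mathcal S$. By Lemma \ref{lem:lip}(a), the last two terms are centered, with second moments at most $\tau^2\sigma^2/S_2$ and $\ell_n^2/S_2$. Thus
\[
\E\|e_n\|^2\le(1-\tau)\E\|e_{n-1}\|^2+\frac2{S_2}\big(\tau^2\sigma^2+\E\ell_n^2\big).
\]
Iterate back to the latest restart and sum over $n$. Each additive term receives weight at most $\sum_{0\le j<q_1T_i}(1-\tau)^j$, which is $q_1T_i$ for ALS-SPIDER and at most $1/\tau$ for ALS-STORM. The restarts contribute at most $KT_i\sigma^2/S_1$ and $\sigma^2/(\tau S_1)$, respectively. So $\nm e^2\le\nu_i^2+\theta_i^2\nm\ell^2$ in both cases, and $\nm e\le\nu_i+\theta_i\nm\ell$.

It remains to bound $\nm\ell$ by the triangle inequality. Each increment of $(x_k)$ or $(y_k)$ occurs at most once along $(u_n)$. Also $\nm{\Delta y}\le\sqrt T\,\nm{\Delta Y}$, because $y_{k+1}-y_k$ is a sum of $T$ increments of $Y$.
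\end{proof}

\subsubsection{Convergence and Complexity Analysis}

Fix any constants $C_y\ge\kappa$ and $C_v\ge\kappa_v$; the reader may take equality until Section \ref{sec:5}. The proof below produces, in this order, the gains
\begin{equation}\label{eq:gains}
\begin{gathered}
\gamma_y=\frac{5C_y}{\mu a},\qquad \Lambda=11LC_y\sqrt{\kappa T},\qquad
\gamma_v=\frac4\mu\Big(\theta_v\Lambda+L\sqrt J\,\gamma_y+\frac{C_v}b\Big),\\
\gamma_x=\theta_x\big(\Lambda+2bL_g\sqrt{\mu L_g}\,\gamma_v\big)+L\gamma_y+L_g\gamma_v .
\end{gathered}
\end{equation}
Our conditions on the stepsizes are
\begin{equation}\label{eq:cond}
a,b\le\frac1{L_g},\qquad \theta_ya,\ \theta_vb\le\frac1{8\sqrt\kappa L_g},\qquad \alpha\le\frac1{2\gamma_x}.
\end{equation}
For given $\theta_i$ they can always be met, by choosing $a$ and $b$ first and $\alpha$ last.

\begin{lemma}\label{lem:main}
Under \eqref{eq:cond}, both algorithms satisfy
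\begin{equation}\label{eq:main}
\sum_{k=0}^{K-1}\E\|\nabla\Phi(x_k)\|^2\le\frac{2\delta_\Phi}\alpha+4\nu_x^2+\frac{\omega^2}{\alpha^2},\qquad
\omega:=\max\Big\{\frac{\sqrt{\mu a}\,\delta_y+a\nu_y}{C_y},\ \frac{\sqrt{\mu b}\,\delta_v+b\nu_v}{C_v}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
We bound every error in terms of $Z:=\nm{\Delta x}+\omega$.

\emph{The LL variable.} Let $k=\lceil n/T\rceil$ and $w_n^*=y^*(x_k)$. Then $D_y(u_n^y)=H_n(Y_n-w_n^*)$, where $H_n$ is the average of $\nabla_y^2g(x_k,\cdot)$ over the segment from $w_n^*$ to $Y_n$. Also $\nm{\Delta w^*}\le C_y\nm{\Delta x}$. By Lemma \ref{lem:est}, Lemma \ref{lem:track} applies to $Y$ with $\mathcal C=\R^q$, $h=a$, $\theta=\theta_y$ and $A=\nu_y+\theta_yL_g\nm{\Delta x}$. Since $a\theta_yL_g\le1/8$ and $C_y\ge1$, we have $R\le\frac4{\mu a}(C_y+\frac18)Z\le\gamma_yZ$. As $(y_k)$ is a subsequence of $Y$,
\begin{equation}\label{eq:y}
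\nm{y-y^*(x)}\le\gamma_yZ,\qquad \nm{\Delta Y}\le10\sqrt\kappa\,C_yZ,
\end{equation}
where the first norm runs over $0\le k\le K$. Substituting into Lemma \ref{lem:est} gives
\begin{equation}\label{eq:e}
\nm{e^i}\le\nu_i+\theta_i\big(\Lambda Z+L_g\nm{\Delta V}\big),\qquad i\in\{x,v\}.
\end{equation}

\emph{The auxiliary variable.} Now let $k=\lceil n/J\rceil$, $w_n^*=v^*(x_k)$ and $H_n=\nabla_y^2g(x_k,y^*(x_k))$. Then $H_n(V_n-w_n^*)=D_v(x_k,y^*(x_k),V_n)$. By \eqref{eq:lip}, this differs from $d_n^v$ by at most $\|e_n^v\|+L\|y_k-y^*(x_k)\|$, and each $k$ occurs at most $J$ times. By \eqref{eq:y} and \eqref{eq:e}, Lemma \ref{lem:track} applies to $V$ with $\mathcal C=\Omega$, $h=b$, $\theta=\theta_v$ and $A=\nu_v+(\theta_v\Lambda+L\sqrt J\gamma_y)Z$. Since $\nm{\Delta w^*}\le C_v\nm{\Delta x}$, we have $R\le\gamma_vZ$. Hence
\begin{equation}\label{eq:v}
\nm{v-v^*(x)}\le\gamma_vZ,\qquad \nm{\Delta V}\le2b\sqrt{\mu L_g}\,\gamma_vZ .
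\end{equation}

\emph{The UL variable.} By \eqref{eq:hyper}, \eqref{eq:lip} and \eqref{eq:y}--\eqref{eq:v},
\begin{align*}
\nm{D^x-\nabla\Phi(x)}&\le\nm{e^x}+L\nm{y-y^*(x)}+L_g\nm{v-v^*(x)}\\
&\le\nu_x+\gamma_xZ\le\tfrac12\nm{D^x}+\nu_x+\frac\omega{2\alpha}.
\end{align*}
The square of the last expression is at most $\frac12\nm{D^x}^2+4\nu_x^2+\omega^2/\alpha^2$. Since $\mu a,\mu b\le1$, we have $L_\Phi\le L\gamma_y+L_g\gamma_v\le\gamma_x$. So Lemma \ref{lem:descent} applies, and the terms $\frac12\nm{D^x}^2$ cancel.
\end{proof}

The convergence theorem for ALS-SPIDER and its corollary \cite[Theorem 1 and Corollary 1]{HS} follow directly.

\begin{theorem}\label{th:1}
Fix positive integers $T$ and $J$, and run ALS-SPIDER with $S_2=q_1$. Then conditions \eqref{eq:cond} do not involve $K$, $S_1$ or $q_1$. For any fixed stepsizes that satisfy them,
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x_k)\|^2=O\Big(\frac1K+\frac1{S_1}\Big),
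\]
with a constant independent of $K$, $S_1$ and $q_1$.
\end{theorem}

\begin{proof}
By \eqref{eq:spider}, $\theta_i^2=2T_i$ and $\nu_i^2=O(K/S_1)$. So the right side of \eqref{eq:main} is $O(1+K/S_1)$.
\end{proof}

\begin{corollary}\label{cor:1}
In Theorem \ref{th:1}, take $K=S_1=\lceil C/\epsilon\rceil$ with $C$ a large enough constant, and $S_2=q_1=\lceil\sqrt{S_1}\,\rceil$. Then ALS-SPIDER returns an $\epsilon$-stationary point using $O(\epsilon^{-1.5})$ samples.
\end{corollary}

\begin{proof}
The average in Theorem \ref{th:1} equals $\E\|\nabla\Phi(\bar x)\|^2$. Estimator $i$ draws at most $\lceil K/q_1\rceil S_1+KT_iS_2=O(\epsilon^{-1.5})$ samples. Each sample is evaluated at no more than two points, so the same order bounds the numbers of gradients, Jacobian-vector products and Hessian-vector products.
\end{proof}

\begin{remark}
In Theorem \ref{th:1}, the largest admissible $a$ and $b$ have order $T^{-1/2}$ and $J^{-1/2}$. Then \eqref{eq:gains} gives $\gamma_x=O(\sqrt{TJ})$, so $\alpha$ may have order $(TJ)^{-1/2}$. The settings of \cite[Theorem 1]{HS} require $\alpha b=O(4^{-T-J})$ and $\alpha=O(b)$, and hence $\alpha=O(2^{-T-J})$.
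\end{remark}

\section{The STORM-based alternating algorithm}\label{sec:4}

ALS-STORM restarts only at $n=0$ and afterwards uses batches of a fixed size $S_2$, which may be $1$. Lemma \ref{lem:main} already covers it, so only the scaling of the parameters remains.

\subsection{Convergence and Complexity Analysis}

As in \cite[Theorem 2]{HS}, let
\begin{equation}\label{eq:scale}
a=c_a\alpha,\qquad b=c_b\alpha,\qquad \tau^i=c_i\alpha^2\quad(i\in\{x,y,v\}).
\end{equation}

\begin{theorem}\label{th:2}
Fix positive integers $T$, $J$ and $S_2$. There are positive constants $c_a,c_b,c_x,c_y,c_v,\alpha_0$ such that \eqref{eq:scale} satisfies \eqref{eq:cond} and $\tau^i<1$ for all $0<\alpha\le\alpha_0$. For any such constants, ALS-STORM satisfies
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x_k)\|^2=O\Big(\frac1{\alpha K}+\frac1{\alpha^2KS_1}+\alpha^2\Big).
\]
With $S_1=\Theta(\epsilon^{-0.5})$ and suitable $\alpha=\Theta(\epsilon^{0.5})$ and $K=\Theta(\epsilon^{-1.5})$, it returns an $\epsilon$-stationary point using $O(\epsilon^{-1.5})$ samples.
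\end{theorem}

\begin{proof}
For existence, take $a=b=h\le1/(12\sqrt\kappa L_g)$ and $\tau^i=128\kappa L_g^2h^2/S_2<1$. Then $\theta_i=1/(8\sqrt\kappa L_gh)$. By \eqref{eq:gains}, each of $\gamma_y,\gamma_v,\gamma_x$ is a constant times $1/h$. So $\alpha=1/(2\gamma_x)$ is a constant times $h$, and both \eqref{eq:cond} and \eqref{eq:scale} hold.

For any admissible constants, \eqref{eq:storm} gives $\nu_i^2=O(\alpha^{-2}S_1^{-1}+K\alpha^2)$, while $\omega^2/\alpha^2=O(\alpha^{-1}+\nu_y^2+\nu_v^2)$. Dividing \eqref{eq:main} by $K$ gives the stated bound. It is at most $\epsilon$ if $\alpha/\sqrt\epsilon$ is a small enough constant and $K\epsilon^{1.5}$ is a large enough one. Estimator $i$ draws at most $S_1+KT_iS_2=O(\epsilon^{-1.5})$ samples.
\end{proof}

\section{The original parameter settings}\label{sec:5}

The theorems of \cite{HS} are stated for specific parameter values. We check that these values are special cases of ours. Only the definitions of the parameters are taken from \cite{HS}, where our $\kappa$ and $\kappa_v$ are called $C_y$ and $C_v$.

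\begin{proposition}
The parameters of \cite[Theorems 1 and 2]{HS} satisfy \eqref{eq:cond}, with the constants $C_y=\sqrt{\mu a/(96\alpha)}$ and $C_v=\sqrt{\mu b/(48\alpha)}$. For the value of $\alpha$ prescribed in \cite[Theorem 2]{HS} and $S_1=\Theta(\epsilon^{-0.5})$, ALS-STORM is $\epsilon$-stationary after $K=O(\epsilon^{-1.5})$ iterations.
\end{proposition}

\begin{proof}
Let $\bar M_1=4L_f^2+4M^2L_{gg}^2\ge2L^2$ and $Q=L_g^2\eta+T\bar M_1\beta$. Both settings have $\lambda_1,\lambda_2\le1/(2L_g)$ and $\beta,\eta<1$. Thus $2L_ga\le\beta<1$, $2L_gb\le\eta<1$ and $Q\ge2L_g^3b+4TL^2L_ga$. Both settings also impose
\begin{equation}\label{eq:p1}
\alpha\le\frac{\mu a}{96\kappa^2},\qquad \alpha\le\frac{\mu b}{48(L_g^2+\kappa_v^2)},\qquad b\le\frac{\mu^2a}{256L^2J},
\end{equation}
so $C_y\ge\kappa$ and $C_v\ge\kappa_v$. In their Theorem 1, $\theta_i^2=2T_i$ and
\[
aL_g^2\beta\le2^{-2T-5}\mu/T,\qquad bQ\le2^{-2(T+J)-6}\mu/J,\qquad \alpha Q\le2^{-2(T+J)-3}.
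\]
In their Theorem 2, \eqref{eq:scale} holds with $\tau^i<1$, with a constant $C_7\ge2^{15}Q/\alpha$, and with
\begin{equation}\label{eq:c}
c_x=C_7/S_2,\qquad c_y=c_x\,aT/(\mu\alpha),\qquad c_v=c_x\,bJ/(\mu\alpha).
\end{equation}
In either case,
\begin{equation}\label{eq:p2}
\theta_y^2aL_g^2\beta\le2^{-6}\mu,\qquad \theta_v^2bQ\le2^{-9}\mu,\qquad \theta_x^2\alpha Q\le2^{-6}.
\end{equation}
Since $\beta\ge2L_ga$ and $Q\ge2L_g^3b$, the conditions on $a$ and $b$ in \eqref{eq:cond} follow.

Next, $\alpha\Lambda^2=\frac{121}{96}TL^2L_ga\le Q/2$. Put $s=\sqrt{\alpha/(\mu b)}$. From \eqref{eq:p1} and \eqref{eq:p2},
\[
\mu s\le L_gs\le\frac16,\qquad \frac{\alpha\theta_v\Lambda}\mu\le\frac s{32},\qquad
\frac{\alpha L\sqrt J\gamma_y}\mu\le\frac s{30},\qquad \frac{\alpha C_v}{\mu b}\le\frac s6 .
\]
Hence $\alpha\gamma_v\le s$, and
\[
\alpha\gamma_x\le\theta_x\sqrt{\alpha Q/2}+2\theta_x\sqrt{\alpha L_g^3b}+\frac{\mu s}{30}+L_gs
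\le\frac3{\sqrt{128}}+\frac1{180}+\frac16<\frac12 .
\]
This proves \eqref{eq:cond}.

For the last claim, note that $\omega^2\le192\alpha(\delta_y^2+\delta_v^2+a\nu_y^2/\mu+b\nu_v^2/\mu)$. Divide \eqref{eq:main} by $K$ and use \eqref{eq:storm} and \eqref{eq:c}. With $P=J\sigma^2(c_x^2+c_y^2+c_v^2)/C_7$, this gives
\[
\E\|\nabla\Phi(\bar x)\|^2\le384P\alpha^2+O\Big(\frac1{\alpha K}+\frac1{\alpha^2KS_1}\Big).
\]
The prescribed $\alpha$ is the minimum of $\sqrt{S_2\epsilon/(16\tilde P_6)}$ and a constant. By their definitions in \cite{HS}, the constants $\tilde P_6$ and $P_6$ satisfy $\tilde P_6\ge C_7P_6P$ and $C_7P_6\ge25S_2$. So $384P\alpha^2\le0.96\,\epsilon$. The remaining terms are at most $0.04\,\epsilon$ for some $K=O(\epsilon^{-1.5})$.
\end{proof}

\section{Conclusion}\label{sec:6}

We have reproved the $O(\epsilon^{-1.5})$ sample complexity of ALS-SPIDER and ALS-STORM for all fixed numbers of inner steps. Once those steps are numbered consecutively and errors are measured over whole trajectories, the proof needs one descent inequality, one tracking lemma and one variance recursion. The resulting stepsize conditions contain those of Huo and Su and have no exponential dependence on $T$ or $J$.

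\end{document}
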